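\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bth}{\boldsymbol{\vartheta}}
\newcommand{\bla}{\boldsymbol{\lambda}}

\title{Slow Markov Modulated Poisson Processes and Transition Counts:
A Short Proof of Second Order Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bursty arrivals to a queue can be described by a \textit{Markov modulated
Poisson process} (MMPP) or by a \textit{Markovian transition counting process}
(MTCP). Asanjarani, Hautphenne and Nazarathy associated an MTCP with every
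slow MMPP, meaning one whose event rate exceeds the switching rate in each
phase. Their theorem says that, in the time-stationary case, the two counts
share their first and second moments, while their third moments are different
functions of time unless the event rate is the same in all phases.

We give a short, self-contained proof. All three comparisons are read off a
single exponential series, and no variance formula, third moment formula or
deviation matrix is needed. The leading term of the gap between the third
moments at small times is minus a sum of squares.
\end{abstract}

\section{Introduction}

Traffic offered to a queue often alternates between busy and quiet spells. A
standard model for this is the Markov modulated Poisson process (MMPP), in
which a finite continuous-time Markov chain (CTMC) sets the current event rate,
see \cite{FM}. Another is the Markovian transition counting process (MTCP),
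whose events are the jumps of a finite CTMC. Both belong to the family of
\textit{Markovian arrival processes} (MAPs). A modeller who replaces one by the
other will want to know which moments of the counts are preserved.

In \cite{NW}, Nazarathy and Weiss match the mean and variance of a
time-stationary MTCP by an MMPP. The reverse matching, for \emph{slow} MMPPs,
was obtained for two phases by Asanjarani and Nazarathy \cite{AN16}, and for any
number of phases by Asanjarani, Hautphenne and Nazarathy
\cite[Theorem~3.4]{AHN}. The latter theorem adds that the third moments differ,
with the Poisson case excepted in \cite[Remark~3.5]{AHN}. Its proof, the only
one for general order that we know of, enlarges the MMPP to an auxiliary MAP
with twice as many phases. It then establishes a ten-part lemma on Kronecker
products and deviation matrices, and substitutes the results into a separate
formula for each of the three moments.

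Here, we prove this theorem by a shorter route. We merge the phases of the MTCP
in pairs, after which the two models have the same generator $G$ and their
event matrices differ by $G$. In the exponential series for the generating
function of the count, this difference disappears from the first and the last
factor of every term. Hence it cannot affect any moment below the third, and
its leading effect on the third is minus a sum of squares.

The tools are classical: lumping of states \cite{KS}, the generating function
of a MAP \cite{Asm,NN}, and the Dirichlet form of a Markov chain \cite{SC}. The
Kronecker identities of \cite{AHN} are an algebraic form of the same lumping.
The closest earlier idea is that the stationary mean and variance involve the
event matrix only through its row sums and its column sums weighted by the
stationary distribution. This underlies the result of \cite{NW}, as presented in
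\cite[Proposition~3.1]{AHN}, and is used in \cite[Proposition~3.1]{AN22} to
transfer overdispersion from MMPPs to Markov switched Poisson processes. In
those arguments it comes from the explicit variance formula. What we add is
that the exponential series shows it directly, and settles the third moment in
the same step.

Section~\ref{sec:map} fixes notation and derives the generating function.
Section~\ref{sec:match} states and proves the theorem. Section~\ref{sec:ill},
which the proof does not use, explains why the third moments have to be compared
as functions of time: they can cross. Section~\ref{sec:conc} concludes.
Throughout, distributions are row vectors, other vectors are columns, and $\one$
is the column of ones.

\section{Markovian Arrival Processes and Their Counts}\label{sec:map}

A MAP$_p$ with parameters $(\boldsymbol{\eta},C,D)$ is a Markov chain
$(N(t),X(t))$, consisting of a count and a phase in $\{1,\dots,p\}$. It starts
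with $N(0)=0$ and $X(0)\sim\boldsymbol{\eta}$. From $(n,i)$ it moves to
$(n+1,j)$ at rate $D_{ij}$ and, for $j\ne i$, to $(n,j)$ at rate $C_{ij}$. The
diagonal of $C$ is chosen so that $Q=C+D$ has zero row sums. Thus $Q$ is the
generator of $X(\cdot)$, and we assume it is irreducible. The MAP is
\emph{time-stationary} when $\boldsymbol{\eta}$ is the stationary distribution
of $Q$. It is an MMPP when $D$ is diagonal, and an MTCP when $C$ is diagonal and
$D$ has zero diagonal.

For $-1<z\le 0$, put $f_i(t)=\E[(1+z)^{N(t)}\mid X(0)=i]$. An event multiplies
$(1+z)^{N}$ by $1+z$, so Kolmogorov's backward equation reads
$\frac{d}{dt}\mathbf{f}=C\mathbf{f}+(1+z)D\mathbf{f}$, with
$\mathbf{f}(0)=\one$. This gives the standard formula
\begin{equation}\label{eq:gf}
\E\big[(1+z)^{N(t)}\big]=\boldsymbol{\eta}\,e^{(Q+zD)t}\,\one .
\end{equation}
The event rates are bounded, so $N(t)$ is stochastically dominated by a Poisson
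variable. Both sides of \eqref{eq:gf} are therefore entire in $z$, the identity
holds for all $z$, and the coefficient of $z^k$ is $\E\binom{N(t)}{k}$.

\section{Matching Slow MMPPs and MTCPs}\label{sec:match}

Take an MMPP$_p$ whose phase process has irreducible generator $G=(q_{ij})$ and
stationary distribution $\bth$. Let $\bla$ be the vector of its event rates
$\lambda_1,\dots,\lambda_p$, and write $\Lambda=\diag(\bla)$ and
$S_i=\sum_{j\ne i}q_{ij}=-q_{ii}$.

\begin{definition}[\cite{AHN}]
The MMPP is \textbf{slow} if $\lambda_i>S_i$ for every $i$. Its
\textbf{associated MTCP$_{2p}$} then counts all jumps of the CTMC on
$\{i_a,i_b:1\le i\le p\}$ with transitions
\[
i_a\to j_a,\ \ i_b\to j_b\ \text{ at rate } q_{ij}\ \ (j\ne i),
\qquad
i_a\to i_b,\ \ i_b\to i_a\ \text{ at rate } \lambda_i-S_i .
\]
\end{definition}

The next statement is Theorem~3.4 of \cite{AHN} together with Remark~3.5 there,
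sharpened by the expansion \eqref{eq:third}.

\begin{theorem}\label{thm:main}
For $p\ge2$, let $\tilde N(t)$ count the events of a slow MMPP$_p$ and
$\bar N(t)$ those of its associated MTCP$_{2p}$, both time-stationary. Then
\[
\E[\bar N^k(t)]=\E[\tilde N^k(t)]\qquad\text{for } k=1,2 \text{ and all } t\ge0 .
\]
Moreover, as $t\downarrow0$,
\begin{equation}\label{eq:third}
\Delta(t):=\E[\bar N^3(t)]-\E[\tilde N^3(t)]
=-\frac{t^3}{2}\sum_{i\ne j}\vartheta_i\,q_{ij}(\lambda_i-\lambda_j)^2+O(t^4).
\end{equation}
If the $\lambda_i$ are not all equal, the third moments are different functions
of $t$, with $\Delta(t)<0$ for all small $t>0$. If they are all equal, both
processes are Poisson with that rate.
\end{theorem}

\begin{proof}
Erase the letters $a,b$ from the phases of the MTCP. Whatever the letter, an
event takes the index $i$ to $j\ne i$ at rate $q_{ij}$, and leaves it unchanged
at rate $\lambda_i+q_{ii}$. So the count and the index form a MAP$_p$ with
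$C=-\Lambda$ and $D=\Lambda+G$. The index has generator $G$ and is stationary,
so its distribution is $\bth$. Thus \eqref{eq:gf} applies to both processes with
$\boldsymbol{\eta}=\bth$ and $Q=G$, where
\[
D=\Lambda\ \text{ for }\tilde N,\qquad\qquad D=\Lambda+G\ \text{ for }\bar N .
\]
Since $G\one$ and $\bth G$ vanish, in both cases $(G+zD)\one=z\bla$ and
$\bth(G+zD)=z\,\bth\Lambda$. Expand the exponential in \eqref{eq:gf} and apply
these identities to the two outer factors of each power:
\begin{equation}\label{eq:key}
\E\big[(1+z)^{N(t)}\big]
=1+z\,t\,\bth\bla
+z^2\sum_{m\ge0}\frac{t^{m+2}}{(m+2)!}\;\bth\Lambda\,(G+zD)^m\,\bla .
\end{equation}
This converges absolutely as a power series in $z$ and $t$.

The coefficients of $z$ and $z^2$ in \eqref{eq:key} do not involve $D$. Hence
the first two moments agree, and $\Delta(t)/6$ is the difference of the
coefficients of $z^3$. The coefficient of $z^3$ is
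$\frac{t^3}{6}\bth\Lambda D\bla+O(t^4)$, so
$\Delta(t)=t^3\,\bth\Lambda G\bla+O(t^4)$. This is \eqref{eq:third}, because
\begin{equation}\label{eq:dir}
\sum_{i,j}\vartheta_i\,q_{ij}(\lambda_i-\lambda_j)^2
=-2\sum_{i,j}\vartheta_i\lambda_i\,q_{ij}\lambda_j
=-2\,\bth\Lambda G\bla .
\end{equation}
Indeed, the terms in $\lambda_i^2$ and $\lambda_j^2$ sum to zero, again since
$G\one$ and $\bth G$ vanish.

By irreducibility, the sum in \eqref{eq:third} is positive unless all
$\lambda_i$ are equal. In that case each process has the same total event rate
in every phase, and so is Poisson with that rate.
\end{proof}

\begin{remark}
In \cite[Remark~3.5]{AHN}, equality of the third moments is reduced to
$\bth\Lambda G^n\bla=0$ for all $n\ge1$, and constant rates are seen to satisfy
this condition. Identity \eqref{eq:dir} supplies the converse, and needs only
$n=1$.
\end{remark}

\begin{remark}
Slowness served only to construct the MTCP$_{2p}$. If $\lambda_i=S_i$ for all
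$i$, then $\Lambda+G$ is the event matrix of the MTCP$_p$ with generator $G$, and
\eqref{eq:key} gives the mean and variance matching of
\cite[Proposition~3.2]{NW}.
\end{remark}

\section{Illustration on the Third Moment Gap}\label{sec:ill}

One may ask whether, for unequal rates, the third moments differ at
\emph{every} $t>0$. To answer this, let $X(\cdot)$ be the stationary phase
process of the MMPP and put $r(u)=\Cov(\lambda_{X(0)},\lambda_{X(u)})$.

\begin{proposition}\label{prop:gap}
In the setting of Theorem~\ref{thm:main}, suppose that the $\lambda_i$ are not
all equal. Then:
\begin{enumerate}
\item[(i)] $\Delta(t)=6\int_0^t(2u-t)\,r(u)\,du$ for all $t\ge0$.
\item[(ii)] $\Delta(t)\ne0$ for all but finitely many $t\ge0$.
\item[(iii)] If $G$ is reversible, in particular if $p=2$, then $\Delta(t)<0$
for all $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

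Positive exceptional times in (ii) do occur. For $p\ge3$, let the phase move
around the cycle $1\to2\to\dots\to p\to1$ at rate $p/(2\pi)$, and set
$\lambda_j=p+\cos(2\pi j/p)$. This MMPP is slow and $\bth$ is uniform. With
$\omega=e^{2\pi\mathrm{i}/p}$, the vector $(\omega^j)_j$ is an eigenvector of $G$
with eigenvalue $\mu_p=p(\omega-1)/(2\pi)$. Therefore
\[
r(u)=\frac1p\sum_{j=1}^p\cos(2\pi j/p)\,
\mathrm{Re}\big(e^{\mu_pu}\omega^j\big)
=\tfrac12\,\mathrm{Re}\,e^{\mu_pu}.
\]
As $p\to\infty$ we have $\mu_p\to\mathrm{i}$, so $r(u)\to\frac12\cos u$ uniformly
on bounded intervals. By (i),
\[
\Delta(t)\longrightarrow3\int_0^t(2u-t)\cos u\,du=3\,(t\sin t+2\cos t-2).
\]
The limit is positive at $t=5\pi/2$. Fix $p$ large enough that
$\Delta(5\pi/2)>0$. Since $\Delta$ is continuous and negative for small $t>0$, it
vanishes at some $t_0\in(0,5\pi/2)$. At time $t_0$ the first three moments all
agree. So the comparison of third moments in Theorem~\ref{thm:main} cannot be
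strengthened to an inequality at every positive time.

\section{Conclusion and Open Problems}\label{sec:conc}

As far as the counts are concerned, passing from a slow MMPP to its associated
MTCP amounts to adding the generator to the event matrix. In the time-stationary
case, \eqref{eq:key} shows that this preserves two moments, and \eqref{eq:dir}
shows that it changes the third unless the event rate is constant.

Two questions are not settled here. The first, raised in \cite{AHN}, is how
MTCPs relate to MMPPs that are not slow. When some $\lambda_i<S_i$, the matrix
$\Lambda+G$ has a negative entry and is no longer an event matrix. The second is
to find the smallest order $p$ for which the third moments can agree at a
positive time although the rates are unequal. By Proposition~\ref{prop:gap} it
is at least three.

\section*{Appendix}

\noindent\textbf{Proof of Proposition~\ref{prop:gap}.}
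For (i), the coefficient of $z$ in $(G+zD)^m$ is
$\sum_{l=0}^{m-1}G^lDG^{m-1-l}$, which changes by $mG^m$ when $G$ is added to
$D$. Hence \eqref{eq:key} gives
\[
\Delta(t)=6\sum_{m\ge0}\frac{m\,t^{m+2}}{(m+2)!}\,\bth\Lambda G^m\bla
=6\int_0^t(2u-t)\,\bth\Lambda e^{Gu}\bla\,du,
\]
where the second equality follows by integrating the exponential series term by
term. Now use $\bth\Lambda e^{Gu}\bla=r(u)+(\bth\bla)^2$ and
$\int_0^t(2u-t)\,du=0$.

For (ii), write $\langle\mathbf{x},\mathbf{y}\rangle=\sum_i\vartheta_ix_iy_i$ and
$\mathbf{v}=\bla-(\bth\bla)\one\ne\mathbf{0}$, so that
$r(u)=\langle\mathbf{v},e^{Gu}\mathbf{v}\rangle$. Since $G$ is irreducible and
$\bth\mathbf{v}=0$, the vector $e^{Gu}\mathbf{v}$ decays exponentially. Its
integral $\mathbf{h}=\int_0^\infty e^{Gu}\mathbf{v}\,du$ satisfies
$G\mathbf{h}=-\mathbf{v}$, so $\mathbf{h}$ is not constant. By (i),
\[
\lim_{t\to\infty}\frac{\Delta(t)}{t}=-6\int_0^\infty r(u)\,du
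=-6\langle\mathbf{v},\mathbf{h}\rangle
=6\langle\mathbf{h},G\mathbf{h}\rangle<0,
\]
where the inequality comes from \eqref{eq:dir} with $\mathbf{h}$ in place of
$\bla$. Thus the non-negative zeros of $\Delta$ lie in a bounded interval. As
$\Delta$ is an entire function that is not identically zero, there are finitely
many of them.

For (iii), reversibility makes $G$ self-adjoint for $\langle\cdot,\cdot\rangle$.
By \eqref{eq:dir}, it is negative definite on the orthogonal complement of
$\one$, which contains $\mathbf{v}$. So $r$ is a positive combination of decaying
exponentials and is strictly decreasing. Pairing $u$ with $t-u$ in (i), we get
for $t>0$
\[
\Delta(t)=6\int_0^{t/2}(t-2u)\big(r(t-u)-r(u)\big)\,du<0 .
\]
This completes the proof.\qed

\end{document}
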